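# Compositional Generalization with Epanechnikov Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-sum-ReLU (LSR) energy of Hoover et al. stores its training patterns exactly and has additional, *emergent*, local minima. We prove that these minima can recover exponentially many valid patterns that were never stored. Store $M$ random vertices of a $d$-dimensional hypercube whose axes are unknown to the network. At one inverse temperature, and without training, every stored pattern is an exact memory, and $M=O(d^2\log d)$ suffices for an emergent memory to appear in the direction of each of the $2^d$ vertices. Polynomially many samples do the same for all words over a finite alphabet and for all permutations. For the hypercube we locate a further transition at $M\asymp d^3$. Above it, all the deepest states point toward vertices. Below it, no energy level separates vertices from noise. Above it, moreover, $O(d)$ steps of noisy energy descent turn a random state into an approximately uniform vertex.

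## 1 Associative Memories and Unseen Patterns

An associative memory places patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$ at local minima of an energy [1, 2]. Hoover et al. [3] introduced the LSR energy

$$E_\beta(x)=-\frac1\beta\log\sum_{\mu=1}^M\Big(1-\frac\beta2|x-\xi_\mu|^2\Big)_+ ,\tag{1}$$

which corresponds to a kernel density estimate with the Epanechnikov kernel. They showed that all stored patterns can be exact minima while other minima exist, and called this *global emergence*. Their aim was a model that memorizes perfectly and also generalizes. Their theorems describe the new minima and bound their number, but the evidence that these minima are valid data is experimental. Later work treats thermal retrieval [4] and Riemannian state spaces [5].

We ask: *can emergent memories recover valid patterns that resemble nothing in the training set?* Compositional data are the natural test. If a pattern consists of $d$ independent binary features, a polynomial sample covers a vanishing fraction of the $2^d$ combinations. A fresh combination is nearly orthogonal to every stored one. A kernel estimate seems badly suited to this task, since estimating a density in high dimension takes exponentially many samples [6].

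Attractors for unseen data are known in other models. Kalaj et al. [7] find them in random-feature Hopfield networks, by simulation and the replica method. Cowsik and Sriram [8] study emergent prototypes, and Pham et al. [9] connect spurious states to generalization in diffusion models. Two rigorous results are closest to ours. Murray et al. [10] show that a Hopfield network with max-margin training stores a whole permutation orbit from polynomially many examples. Lucas and Krotov [11] show that polynomial Dense Associative Memories learn parity-check codes. Both use binary neurons, so the hypercube and its axes are part of the architecture.

The energy (1) has continuous states, no preferred coordinates and no fitted weights. Our results about it are as follows.

- **Every unseen composition becomes a memory.** For binary vectors, words and permutations, polynomially many exactly stored samples create an emergent memory in the direction of every valid pattern (Theorem 1, Corollary 1).
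- **A threshold for validity.** For binary features, order $d^3$ samples are sufficient for the energy to separate valid from invalid directions. At the temperatures we use, they are also necessary (Theorem 2).
- **Generation from noise.** With order $d^3$ samples, noisy descent on the same energy approximately samples the data distribution (Theorem 3).

## 2 The LSR Energy and Half-Spaces

All our patterns have $|\xi|^2=d$, and we write $\hat\xi=\xi/\sqrt d$. Put $b=d-2/\beta$. Then $E_\beta=-\beta^{-1}\log(\beta MZ/2)$, where

$$Z(x)=\frac1M\sum_\mu m_\mu(x)_+,\qquad m_\mu(x)=2\langle x,\xi_\mu\rangle-|x|^2-b .\tag{2}$$

Memories are the local maxima of $Z$ with $Z>0$. Call a pattern *active* at $x$ if $m_\mu(x)>0$. For $x=su$ with $|u|=1$, the active patterns are those in the half-space

$$\langle u,\xi\rangle>\tau(s):=\frac{s^2+b}{2s}.$$

Retrieval iterates the map $T$ that sends $x$ to the mean of its active patterns [3]. If there are none, set $T(x)=x$.

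The sum of $m_\mu/M$ over the patterns active at $x$ is a concave quadratic. It lies below $Z$, equals $Z$ at $x$, and peaks at $T(x)$. Hence $Z\ge Z(x)$ on the whole segment from $x$ to $T(x)$.

By the same comparison, a memory is the mean of its active set, and also the mean of that set together with any pattern having $m_\mu(x)=0$. Such a pattern would equal $x$, which is impossible (see also [12]). So every memory has a positive definite energy Hessian, as the definition of emergence in [3] requires.

**Remark 1.** Unseen patterns must be read from the *direction* of a memory, as layer normalization would do. For a fixed vertex $\sigma$ and random binary patterns, Hoeffding's inequality gives $\max_\mu\langle\hat\sigma,\xi_\mu\rangle\le2\sqrt{\log M}$ with probability at least $1-1/M$. Any average of stored patterns that points toward $\sigma$ therefore has length $O(\sqrt{\log M})$.

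## 3 Emergent Memories that Generalize

Proofs are in Appendix B. "With high probability" means with probability tending to one as $d\to\infty$. We first isolate the structure that produces memories for unseen patterns.

**Definition 1 (Balanced family).** Let $\mathcal X$ be a finite subset of the sphere of radius $\sqrt d$, and let $\xi$ be uniform on $\mathcal X$. We call $\mathcal X$ *balanced*, with parameters $K\ge1$, $t,\gamma,p>0$ and $1\le\rho\le2t$, if:

- (a) $\mathbb E e^{\langle v,\xi\rangle}\le e^{K^2|v|^2/2}$ for all $v$;
- (b) $|\langle\hat\sigma,\sigma'\rangle-t|\ge\gamma$ for all $\sigma,\sigma'\in\mathcal X$;
- (c) for every $\sigma\in\mathcal X$, the cap $\{\langle\hat\sigma,\xi\rangle>t\}$ has probability $p$ and conditional mean $\rho\hat\sigma$.

In the examples, (b) holds because overlaps count shared parts, and (c) follows from symmetry.

**Theorem 1.** *Store $M\ge3$ independent uniform samples from a balanced family. Set*

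$$\beta=\frac{2}{d-2\rho t+\rho^2},\qquad r=\frac{\gamma}{4K\sqrt{\log M}} .$$

*There is an absolute constant $C$ such that, if*

$$\frac{M}{\log M}\ge C\,\frac{K^2(K+\rho)^2d}{p^2\gamma^2},\qquad \log M\le\frac d{20K^2},$$

*then the following hold with probability at least $1-2e^{-d/(40K^2)}$.*

- *(a) Every stored pattern is an exact memory, retrieved in one step from a neighborhood.*
- *(b) For every $\sigma\in\mathcal X$, the minimum of $E_\beta$ over the closed ball $B(\rho\hat\sigma,r)$ is attained at an interior point $x_\sigma$, which is therefore a memory. Retrieval started in $B(\rho\hat\sigma,r/2)$ never leaves $B(\rho\hat\sigma,r)$.*

**Corollary 1.** *Theorem 1 applies to the following families, centered and scaled. In each case $\rho=O(1)$ and the balls in (b) are disjoint. Thus $x_\sigma$ determines $\sigma$ exactly, and the energy is globally emergent.*

| Family | Valid patterns | Sample size |
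|---|---|---|
| Binary vectors | $2^d$ | $Cd^2\log d\le M\le e^{d/20}$ |
| One-hot words of length $\ell$ over $q$ letters | $q^\ell$ | $C_q\ell^2\log\ell\le M\le e^{c\ell}$ |
| $n\times n$ permutation matrices | $n!$ | $Cn^4\log n\le M\le e^{cn}$ |

The mechanism is the hard edge of the kernel. It falls in the gap between two possible overlaps, so a small displacement of the state changes almost no active patterns. The resulting restoring force withstands the sampling error.

Theorem 1 does not exclude invalid memories. To address them, we now take $\mathcal X=\{\pm1\}^d$. Since (1) commutes with rotations, all statements apply to a cube with unknown axes.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Put $\lambda=\varphi/\bar\Phi$ and $L(t)=\varphi(t)-t\bar\Phi(t)$. For a unit vector $u$, let

$$S_u=\langle u,\xi\rangle,\qquad \kappa=\kappa(u)=\sum_iu_i^4 .$$

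The mean of $Z(su)$ is $2s\,\mathbb E(S_u-\tau(s))_+$. The normal approximation replaces this by $2sL(\tau(s))$, which does not depend on $u$. The next proposition identifies the correction.

**Proposition 1.** *There is an absolute $t_0\ge2$ such that the following hold for every unit $u$, with absolute implied constants.*

- *(a) If $t\ge t_0$, then $\mathbb E(S_u-t)_+\le e^{-\kappa}L(t)$. If also $t^4\kappa\le1$, then $\mathbb E(S_u-t)_+=L(t)(1+O(t^4\kappa))$.*
- *(b) For every $t$,*
$$\mathbb E(S_u-t)_+\le L(t)-\frac{(t^2-3)\varphi(t)}{12}\,\kappa+O(\kappa^{3/2}).$$
*Equality holds, up to the error term, when $u=\hat\sigma$ is a vertex direction and $t$ is midway between consecutive values of $S_u$.*

The minimum of $\kappa$ is $1/d$, attained exactly at the vertex directions. They are therefore favored by an amount of order $1/d$. The uniform sampling error has order $\sqrt{d/M}$, and the two balance at $M\asymp d^3$.

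For the rest of this section, fix any $t_1\ge t_0+2$. Let $t$ be the midpoint nearest to $t_1$, let $\rho$ and $\beta$ be as in Theorem 1, and assume $M\le e^{d/20}$.

**Theorem 2.**

- *(a) For every $\varepsilon>0$ there is $C$ such that, if $M\ge Cd^3$, then with high probability some level $E_*$ satisfies*
$$\{x_\sigma:\sigma\in\mathcal X\}\ \subset\ \{x:E_\beta(x)\le E_*\}\ \subset\ \bigcup_{\sigma\in\mathcal X}B(\rho\hat\sigma,\varepsilon).$$
- *(b) There is $\varepsilon_0>0$ with the following property. Suppose $M/d\to\infty$ and $M/d^3\to0$, and let $v$ be an independent uniform unit vector. With high probability, there is a vertex $\sigma$ such that every state in $B(\rho\hat\sigma,\varepsilon_0)$ has higher energy than $\rho v$.*

With high probability, $v$ is at distance more than $1/2$ from all vertex directions. So in case (b), any energy level that reaches a neighborhood of every valid pattern also admits noise.

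Finally, consider retrieval with a small thermal noise:

$$x_{k+1}=T(x_k)+\zeta_k,\qquad \zeta_k\sim N(0,\theta^2d^{-2}I)\ \text{ independent}.\tag{3}$$

**Theorem 3.** *For every $a\ge0$ and $\varepsilon>0$ there are $\theta,\Lambda,C>0$ such that, if $M\ge Cd^3$, the stored patterns have the following property with high probability. For any vertex $\sigma_0$, draw $w_0\sim N(a\sigma_0,I)$ and run (3) from $x_0=\rho w_0/|w_0|$ for $N=\lceil\Lambda d\rceil$ steps. Then, with probability at least $1-\varepsilon$,*

$$|x_N-x_\sigma|\le\varepsilon,\qquad\text{where }\sigma=\operatorname{sign}(w_0).$$

For $a>0$, the network approximately returns the valid pattern nearest to a noisy cue, whether or not that pattern was stored. For $a=0$, the initial state is isotropic noise and $\sigma$ is uniform on all $2^d$ vertices. So, for a fixed training set, the output direction is an approximate sample from the data distribution. The probability that $\sigma$ was stored is at most $M2^{-d}$.

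## 4 Discussion

Memorization and generalization occupy different parts of the landscape. At distance $\sqrt d$ from the origin, the kernel around a stored pattern contains that pattern alone. At constant distance, the same kernel contains a constant fraction of the data. An emergent memory there averages many patterns, each only weakly correlated with the result.

Dedicated algorithms can learn a rotated cube from fourth moments [13, 14], and we claim no improvement on them. They find the axes, which maximize $\kappa$. The LSR energy favors the minimizers of $\kappa$, which are the valid patterns. It does so without estimating the axes and while retaining every training example.

## 5 Conclusion

The emergent memories of the LSR energy can recover an exponentially large compositional family from a polynomial sample that is itself stored exactly. For binary features, order $d^3$ samples make the valid directions the deepest ones and turn noisy retrieval into an approximate sampler. For these data, this answers the question of [3] affirmatively.

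## A Limitations

Our patterns have equal norms and are uniform on a symmetric family. We do not treat unequal feature frequencies or noisy training data. Theorems 2 and 3 concern binary features only, and the lower bound in Theorem 2 covers the stated family of temperatures. Invalid memories may exist above the level $E_*$. Theorem 3 uses thermal noise to avoid directions whose coordinates lie close to a lattice, and we do not prove it for $\theta=0$.

## B Proofs

Write $P_M$ for the sample average and $P$ for the expectation over one pattern. Positive constants $c,C$ may change from line to line.

**Lemma 1.** *Assume Definition 1(a) and $M\ge d$. With probability at least $1-e^{-d}$, every half-space $H$ satisfies*

$$|(P_M-P)1_H|\le C\sqrt{d/M},\qquad |(P_M-P)[\xi1_H]|\le CK\sqrt{d/M}.$$

*Proof.* Let $F=\langle v,\xi\rangle$ for a unit $v$, and put $\|F\|^2=P_MF^2$. Given the sample, the Rademacher process $M^{-1/2}\sum_\mu\epsilon_\mu F(\xi_\mu)1_H(\xi_\mu)$ is sub-Gaussian in the $L^2(F^2P_M)$ metric. Half-spaces have VC dimension $d+1$, so their $\eta$-covering number in this metric is at most $(2\|F\|/\eta)^{Cd}$ [15, Theorem 8.3.18].

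Dudley's tail bound [15, Theorem 8.1.6] bounds the supremum by $C\|F\|\sqrt d$, except with probability $e^{-5d}$. Bernstein's inequality gives $\|F\|\le CK$, except with probability $e^{-5M}$. Apply symmetrization for probabilities [16, Lemma 2.3.7] and take a union bound over a $1/2$-net of at most $5^d$ vectors $v$. The scalar bound is the case $F=1$. ∎

### B.1 Proof of Theorem 1

By Definition 1(a), $\Pr(\langle\xi_\mu,\xi_\nu\rangle\ge d/2)\le e^{-d/(8K^2)}$ for $\mu\ne\nu$. Except with probability $e^{-d/(40K^2)}$, all squared pairwise distances therefore exceed $d$. Since $\rho\le2t$, we have $2/\beta\le d$. Near each stored pattern, only that pattern is active. This proves (a).

For (b), we build an energy barrier, in the spirit of [17]. Work on the event of Lemma 1 and put $\Delta=C_0(K+\rho)\sqrt{d/M}$, with $C_0$ a large absolute constant. Definition 1 implies $\gamma\le\rho$. The sample-size condition gives $\Delta\le pr/100$. For every $\sigma$, its cap $H$ then satisfies

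$$\hat p:=P_M1_H\ge p/2,\qquad e:=P_M[(\xi-\rho\hat\sigma)1_H],\quad |e|\le\Delta .$$

For $|z|\le r\le\gamma/4$,

$$m_\mu(\rho\hat\sigma+z)=2\rho(\langle\hat\sigma,\xi_\mu\rangle-t)+2\langle z,\xi_\mu\rangle-\big(2\rho\langle z,\hat\sigma\rangle+|z|^2\big).$$

The first term has modulus at least $2\rho\gamma$, and the last bracket has modulus at most $\rho\gamma$. Hence

$$0\le (m_\mu)_+-m_\mu1_H(\xi_\mu)\le(2|\langle z,\xi_\mu\rangle|-\rho\gamma)_+ .$$

Averaging gives

$$Z(\rho\hat\sigma+z)=Z(\rho\hat\sigma)+2\langle z,e\rangle-\hat p|z|^2+V,\qquad 0\le V\le P_M(2|\langle z,\xi\rangle|-\rho\gamma)_+ .$$

The sub-Gaussian tail bound gives

$$P(2|\langle z,\xi\rangle|-\rho\gamma)_+\le6Kr\,e^{-\rho^2\gamma^2/(8K^2r^2)}\le6KrM^{-2}\le r\Delta .$$

Apply the identity $(y-\rho\gamma)_+=\int_0^1y\,1\{sy>\rho\gamma\}\,ds$ to $y=\pm2\langle z,\xi\rangle$. Lemma 1 shows that replacing $P$ by $P_M$ costs at most $4r\Delta$. Thus $V\le5r\Delta$.

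It follows that $Z-Z(\rho\hat\sigma)$ is at most $7r\Delta-\hat pr^2$ on $|z|=r$, and at least $-r\Delta-\hat pr^2/4$ on $|z|\le r/2$. The second number is strictly larger. Also $Z(\rho\hat\sigma)>0$. So the maximum of $Z$ on the ball is interior and positive. By the segment property in Section 2, retrieval from the inner ball cannot cross the boundary. ∎

### B.2 Proof of Corollary 1

*Words.* Encode letter $j$ as $\sqrt q(e_j-q^{-1}\mathbf 1)$ in the zero-sum subspace of $\mathbb R^q$, so that $d=\ell(q-1)$. Two words with $k$ matching letters have inner product $qk-\ell$. Thus any midpoint $t$ between consecutive values of $\langle\hat\sigma,\xi\rangle$ has gap $\gamma=q/(2\sqrt d)$. Hoeffding's lemma gives $K^2=q$, and $K=1$ suffices for binary vectors.

Permutations of positions and of letters act transitively on words. The only vectors fixed by the stabilizer of $\sigma$ are multiples of $\sigma$, which gives Definition 1(c). Take the midpoint nearest to a fixed $t_1\ge2$. The central limit theorem gives $p\to\bar\Phi(t_1)$ and $\rho\to\lambda(t_1)\in(t_1,2t_1)$. Distinct directions are at least $\sqrt{2q/d}>2r$ apart.

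*Permutations.* Encode the matrix $\Pi$ as $\sqrt{n-1}\,(\Pi-n^{-1}\mathbf 1\mathbf 1^\top)$ in the space of matrices with zero row and column sums, so that $d=(n-1)^2$. Then $\langle\hat\sigma,\xi\rangle$ is the number of agreements minus one. Take $t=3/2$ and $\gamma=1/2$. Row and column permutations give Definition 1(c) as before. The number of agreements tends to a Poisson variable of mean one, so $p\to0.080\ldots$ and $\rho\to2.29\ldots$

For a uniform permutation $\pi$ and nonnegative functions $f_i$, the permanent inequality of [18] states that

$$\mathbb E\prod_if_i(\pi(i))\le\prod_i\Big(\frac1n\sum_jf_i(j)^2\Big)^{1/2}.$$

Together with Hoeffding's lemma, this gives $K^2=2n$. Distinct directions are at least $2/\sqrt{n-1}>2r$ apart. ∎

### B.3 Proof of Proposition 1

Discard zero coordinates. Put $D_J(y)=\sum_{i\in J}\sin^2(u_iy)$, and write $D$ for the sum over all indices.

Suppose $m=\sum_Ju_i^2\ge1/2$. Convexity gives

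$$e^{-cD_J(y)}\le\sum_{i\in J}\frac{u_i^2}m\exp\big(-cm\sin^2(u_iy)/u_i^2\big).$$

Each exponential on the right has period $\pi/|u_i|$ and integral at most $C$ over a period. On any interval $I$ of length $W$, therefore,

$$\int_Ie^{-cD_J(y)}dy\le C\Big(1+W\sum_J|u_i|^3\Big).\tag{4}$$

We have $\sum|u_i|^3\le\sqrt\kappa$ and $\sin^2y\ge y^2-y^4/3$. Summing (4) over intervals of length $\kappa^{-1/2}$ gives the second of the bounds

$$D(y)\ge\tfrac23y^2\quad(|y|\le\kappa^{-1/2}),\qquad\int_{|y|\ge\kappa^{-1/2}}\frac{e^{-cD(y)}}{y^2}dy\le C\kappa .\tag{5}$$

**Part (a).** Let $z=t+iy$ and

$$\Psi=\sum_i\Big(\frac{t^2u_i^2}2-\log\cosh tu_i\Big)\asymp\sum_i\min\{(tu_i)^4,(tu_i)^2\}.$$

The inversion formula $s_+=\frac1{2\pi}\int e^{zs}z^{-2}dy$ gives

$$\mathbb E(S_u-t)_+=\frac{e^{-t^2/2-\Psi}}{2\pi}\int\frac{\chi_t(y)}{z^2}dy,\qquad\chi_t(y)=e^{-ity}\prod_i\frac{\cosh zu_i}{\cosh tu_i}.$$

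The same formula with $\Psi=0$ and $\chi_t=e^{-y^2/2}$ gives $L(t)$, which is of order $t^{-2}e^{-t^2/2}$. Moreover,

$$|\chi_t(y)|\le\exp\Big(-\frac12\sum_i\frac{\sin^2u_iy}{\cosh^2tu_i}\Big).$$

Let $R=\mathbb E(S_u-t)_+/L(t)$ and $J=\{i:|tu_i|\le1\}$. If $\sum_Ju_i^2<1/2$, then $\Psi\ge ct^2$, and $|\chi_t|\le1$ gives $R\le Cte^{-ct^2}\le e^{-1}$ for large $t$. Otherwise (4) with $W=t$ bounds the integral by $C/t^2$, so $R\le Ce^{-\Psi}$. This is at most $e^{-1}$ once $\Psi$ exceeds an absolute constant $C_1\ge1$. Since $\kappa\le1$, these cases are settled.

Suppose now that $\Psi\le C_1$, which includes the case $t^4\kappa\le1$. Then $|tu_i|\le C$, $\Psi\asymp t^4\kappa$ and $|\chi_t|\le e^{-cD}$. For $|y|\le\kappa^{-1/4}$ we have $|u_iy|\le1$. On the strip $|\operatorname{Im}w|\le1$, $|\tanh w-w|\le C|w|^3$. Integrating this bound gives

$$\log\chi_t(y)=-y^2/2+O(\kappa|y||z|^3).$$

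Consequently, on this range,

$$|\chi_t(y)-e^{-y^2/2}|\le C\kappa t^3(1+y^4)e^{-y^2/2+C|y|}.$$

Its contribution to the difference of the two integrals is $O(\kappa t)$. By (5), the remaining range contributes $O(\kappa)$. Hence $R=e^{-\Psi}(1+O(\kappa t^3))$. Both assertions follow for large $t_0$.

**Part (b).** Choose an index $i$ with probability $u_i^2$, and then $U$ uniformly in $[-|u_i|,|u_i|]$, independently of $\xi$. This variable also occurs in the zero-bias transformation [19]. Jensen's inequality gives

$$\mathbb E(S_u-t)_+\le\mathbb E(S_u+U-t)_+ .$$

For a vertex direction and a midpoint $t$, adding $U$ never crosses $t$, so equality holds.

The characteristic functions of $S_u$ and $U$ are

$$\chi(y)=\prod_i\cos u_iy,\qquad\omega(y)=y^{-1}\sum_iu_i\sin u_iy .$$

From $|s|=\pi^{-1}\int(1-\cos sy)y^{-2}dy$ we obtain

$$\mathbb E(S_u+U-t)_+-L(t)=\frac1{2\pi}\int\cos(ty)\,\frac{e^{-y^2/2}-\chi(y)\omega(y)}{y^2}\,dy .$$

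For $|y|\le\kappa^{-1/4}$, Taylor expansion and $\sum u_i^6\le\kappa^{3/2}$ give

$$\chi\omega=e^{-y^2/2}\Big(1-\frac{\kappa y^4}{12}-\frac{\kappa y^2}6+O\big(\kappa^{3/2}(y^4+y^6)\big)\Big).$$

Everywhere, $|\chi|\le e^{-D/2}$, and Cauchy–Schwarz gives $|\omega|\le\sqrt D/|y|$. Thus $|\chi\omega|\le Ce^{-D/4}/|y|$. By (5), the remaining range contributes $O(\kappa^{3/2})$. The main term is

$$\frac\kappa{2\pi}\int\cos(ty)e^{-y^2/2}\Big(\frac{y^2}{12}+\frac16\Big)dy=\frac{(3-t^2)\varphi(t)}{12}\kappa .\qquad∎$$

### B.4 Proof of Theorem 2

Constants may now depend on $t_1$. Put $G=\mathbb EZ$ and $G_0(s)=2sL(\tau(s))$. For large $d$ we have $\tau(s)\ge\sqrt b\ge t_0$, so Proposition 1(a) gives

$$G(su)\le e^{-\kappa(u)}G_0(s).\tag{6}$$

**The radial profile.** The function $G_0$ tends to zero at $0$ and at $\infty$, and

$$G_0'(s)=2\bar\Phi(\tau(s))\,(F(s)-s),\qquad F(s):=\lambda(\tau(s)).$$

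Recall that $\lambda(\tau)>\tau$ and $0<\lambda'<1$. A critical point satisfies $b=\tau^2-(\lambda(\tau)-\tau)^2$, whose right side is strictly increasing for $\tau>0$. So there is a unique critical point $s_*$, and $s_*\to\lambda(t_1)$.

At this point $F'=\lambda'(\tau)(1-\tau/s_*)\in(0,1)$. Thus $F$ is a contraction near $s_*$, and $G_*:=G_0(s_*)$ is a nondegenerate maximum. Both statements hold uniformly for large $d$.

At lattice midpoints, the normal approximation to a symmetric binomial distribution has error $o(d^{-1/2})$ [20, XVI.4, Theorem 2]. With Proposition 1, this gives

$$\rho=t+\mathbb E(S_{\hat\sigma}-t)_+/p=\lambda(t)+o(d^{-1/2}).$$

Since $\tau(\rho)=t$, we get $\rho-s_*=o(d^{-1/2})$ and $G_0(\rho)=G_*-o(1/d)$. Proposition 1(b) now gives, for every vertex,

$$G(\rho\hat\sigma)=G_*-\frac{A_*+o(1)}d,\qquad A_*=\frac{\lambda(t_1)(t_1^2-3)\varphi(t_1)}6>0 .\tag{7}$$

On the event of Lemma 1, formula (2) gives

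$$|Z(x)-G(x)|\le C(1+|x|^2)\sqrt{d/M}.\tag{8}$$

Differentiating along segments also shows that $Z-G$ is $C\sqrt{d/M}$-Lipschitz on bounded sets.

**Part (a).** Suppose $M\ge d^3/\delta^2$, with $\delta>0$ small and fixed. Take $E_*=\max_\sigma E_\beta(\rho\hat\sigma)$. The first inclusion follows from the definition of $x_\sigma$.

Let $x=su$ have energy at most $E_*$. By (7) and (8), $Z(x)\ge G_*-(A_*+C\delta)/d$. Finite energy requires $s\le2\sqrt d$. So (6) and (8) give $G_0(s)\ge G_*-C\delta$, which forces $s$ to be bounded. Applying (8) again,

$$G(x)\ge G_*-(A_*+C\delta)/d .$$

Now (6) gives $\kappa=O(1/d)$ and $s-s_*=o(1)$. Proposition 1(b) then gives $G(x)\le G_*-(A_*+o(1))\kappa$. Hence $d\kappa\le1+C\delta$. For $\sigma=\operatorname{sign}(u)$,

$$|u-\hat\sigma|^2=\frac1d\sum_i(\sqrt d|u_i|-1)^2\le\frac1d\sum_i(du_i^2-1)^2=d\kappa-1\le C\delta .$$

Choosing $\delta$ small proves the second inclusion.

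**Part (b).** Let $\sigma_i=-\operatorname{sign}(\sum_\mu\xi_{\mu i})$, breaking ties by fair coins, and put $X_{\mu i}=\sigma_i\xi_{\mu i}$. The columns of $X$ are independent. Each entry has mean $-m$, where $m=M^{-1}\mathbb E|\sum_\mu\xi_{\mu i}|\asymp M^{-1/2}$. We have

$$Z(\rho\hat\sigma)=\frac1M\sum_\mu f(X_\mu),\qquad f(X)=2\rho\Big(d^{-1/2}\sum_iX_i-t\Big)_+ .$$

Consider independent signs with a common mean in $[-m,0]$. The derivative of $\mathbb Ef$ with respect to that mean is at least

$$2\rho\sqrt d\ \Pr\Big(\sum_{i\ge2}X_i>t\sqrt d+1\Big)\ge c\sqrt d,$$

because $m\sqrt d\to0$. Therefore $\mathbb Ef(X_\mu)\le G(\rho\hat\sigma)-c\sqrt{d/M}$.

For $\mu\ne\nu$, the pair $(X_{\mu i},X_{\nu i})$ has covariance $-m^2$. A negatively correlated pair of signs is negatively associated, and so is a union of independent such pairs [21]. Since $f$ is increasing, $\operatorname{Cov}(f(X_\mu),f(X_\nu))\le0$. The variance of $Z(\rho\hat\sigma)$ is thus $O(1/M)$.

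By Chebyshev's inequality, $(Z-G)(\rho\hat\sigma)\le-c\sqrt{d/M}$ with high probability. The Lipschitz bound and (6) give, for small $\varepsilon_0$,

$$Z(x)\le G_*-\tfrac c2\sqrt{d/M}\qquad\text{on }B(\rho\hat\sigma,\varepsilon_0).$$

On the other hand, $\kappa(v)=O(1/d)$ with high probability. Proposition 1(a) and Chebyshev's inequality give

$$Z(\rho v)\ge G_*-C/d-o(\sqrt{d/M})$$

with high probability. Since $1/d=o(\sqrt{d/M})$, the claim follows. ∎

### B.5 Proof of Theorem 3

The centroid of a half-space with small weights is known to be nearly parallel to its normal [22]. We need the next term. As in [23], this requires an arithmetic condition on the normal. Call $u$ *resonant* if $D(y)<\log^2d$ for some $y\in[2\log d,d^2]$. Powers of vectors are taken coordinatewise.

**Lemma 2.** *Fix $Q$, and consider unit vectors with $\kappa(u)\le Q/d$.*

- *(a) For large $d$, the resonant ones have uniform measure at most $e^{-(d\log d)/3}$.*
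- *(b) For the others, uniformly for bounded $\tau$, we have $\Pr(S_u>\tau)=\bar\Phi(\tau)+O(1/d)$ and*
$$\mathbb E[\xi1\{S_u>\tau\}]=\big(\varphi(\tau)+O(1/d)\big)u-\tfrac13(\tau^2-1)\varphi(\tau)u^3+O(d^{-5/4}).$$
*The first error in this formula is a scalar, and the second is measured in Euclidean norm.*

*Proof.* (a) By (5), resonance requires $y\ge\sqrt{d/Q}$. The function $\sqrt D$ is 1-Lipschitz. Rounding $y$ up to an integer therefore gives $\operatorname{dist}(yu,\pi\mathbb Z^d)\le2\log d$.

By volume comparison, at most $(Cy/\sqrt d)^d$ lattice points have norm at most $2y$. Each accounts for a set of directions of measure at most $(C\log d/y)^{d-1}$. Summing over the at most $d^2$ integers $y$ proves (a).

(b) Let $\eta=d^{-3/2}$ and $h(s)=\bar\Phi((\tau-s)/\eta)$. Fourier inversion gives

$$\mathbb Eh(S_u)=\frac12-\frac1{2\pi}\int\frac{\sin\tau y}y\,\chi(y)\,e^{-\eta^2y^2/2}dy,$$

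$$\mathbb E[\xi_ih(S_u)]=\frac1{2\pi}\int\cos(\tau y)\,\frac{\sin u_iy}y\prod_{j\ne i}\cos(u_jy)\,e^{-\eta^2y^2/2}dy .$$

The products have modulus at most $e^{-(D-1)/2}$. Nonresonance and the Gaussian factor make the range $|y|>2\log d$ smaller than any negative power of $d$. On the remaining range,

$$\chi(y)e^{-\eta^2y^2/2}=e^{-y^2/2}\big(1+O((y^2+y^4)/d)\big),\qquad\frac{\tan u_iy}y=u_i+\frac{u_i^3y^2}3+O(|u_i|^5y^4).$$

Since $|u^5|\le\kappa^{5/4}$ and $|u^3|\le\kappa^{3/4}$, integration gives the claimed formulas with $h$ in place of the indicator.

The same bounds show that $S_u+N(0,\eta^2)$ has density at most $C$. Using

$$|h(s)-1\{s>\tau\}|\le e^{-(s-\tau)^2/(2\eta^2)},$$

we get $\mathbb E|h(S_u)-1\{S_u>\tau\}|\le C\eta$. Linear forms $\langle v,\xi\rangle$ with $|v|=1$ have bounded sixth moments. By Hölder's inequality, removing the smoothing changes the vector expectation by $O(\eta^{5/6})=O(d^{-5/4})$. ∎

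Fix stored patterns satisfying Lemma 1, with $M\ge d^3/\delta^2$. We may assume $\varepsilon$ is small, and it suffices to prove the theorem with $C\varepsilon$ in place of $\varepsilon$. We choose $\Lambda$ large, then $\delta,\theta\le1$ small, then $Q$ large, and finally let $d\to\infty$. Constants $c,C$ depend only on $a$ and $t_1$. Constants in $O(\cdot)$ may depend on all the fixed parameters.

Let $x=su$, with $|s-s_*|\le\varepsilon$, $\kappa(u)=O(1/d)$ and $u$ nonresonant. Lemmas 1 and 2 give

$$T(x)=Au-Bu^3+e,\qquad A=F(s)+O(1/d),\quad B=\tfrac13F(s)(\tau(s)^2-1),\quad|e|\le C\delta/d .\tag{9}$$

Both $A$ and $B$ lie between positive constants.

**Rescaling.** While (9) applies, define $w_{k+1}=|w_k|x_{k+1}/A_k$. Then $w_k$ has the same direction $u_k$ as $x_k$, and

$$w_{k+1}=w_k-h_kw_k^3+f_k+z_k,$$

where

$$h_k=\frac{B_k}{A_k|w_k|^2},\qquad f_k=\frac{|w_k|e_k}{A_k},\qquad z_k=\frac{|w_k|\zeta_k}{A_k}.$$

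We compare this with the sequence $v_0=w_0$, $v_{k+1}=v_k-h_kv_k^3$. Put $H_k=\sum_{j<k}h_j$.

With high probability, $w_0$ has the following properties:

- $\sum_iw_{0,i}^4\le Cd$;
- at least $d/4$ coordinates have modulus at least $1$;
- at most $\varepsilon^2d$ coordinates have modulus below $\varepsilon^2$.

If one of them fails, set $\nu=0$. Otherwise let $\nu$ be the smaller of $N$ and the first time at which one of the following occurs:

1. $\big||x_k|-s_*\big|>\varepsilon$;
2. $|w_k-v_k|>\varepsilon|v_k|$;
3. $\sum_iw_{k,i}^4>Qd$;
4. $u_k$ is resonant.

We claim that, for $k\le\nu$,

$$v_{k,i}=\frac{\operatorname{sign}(w_{0,i})}{\sqrt{w_{0,i}^{-2}+(2+o(1))H_k}},\qquad 1+H_k\le(1+C/d)^k\le e^{C\Lambda}.\tag{10}$$

Argue by induction. Formula (10) gives $cd/(1+H_k)\le|v_k|^2\le Cd$. For $k<\nu$, the same bounds hold for $|w_k|^2$. So $\kappa(u_k)=O(1/d)$, formula (9) applies, and

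$$c/d\le h_k\le C(1+H_k)/d .$$

It follows that $h_kw_{k,i}^2$ and $h_kv_{k,i}^2$ are $O(d^{-1/2})$. Hence $v_{k+1,i}^{-2}=v_{k,i}^{-2}+(2+o(1))h_k$, which proves (10) at time $k+1$.

We now bound the probability of each reason for stopping.

**Reason 1.** With high probability, all the noise vectors have norm $O(d^{-1/2})$. Then (9) gives $|x_{k+1}|=F(|x_k|)+o(1)$. Since $F$ is a contraction near $s_*$, this reason has probability $o(1)$.

**Reason 2.** For $k<\nu$, we have $|f_k|\le C\delta/\sqrt d$. Given the past, $z_k$ is a centered isotropic Gaussian with coordinate variance at most $C\theta^2/d$. The map $w\mapsto w-h_kw^3$ is 1-Lipschitz on the relevant range. Therefore

$$\mathbb E\big[|w_{k+1}-v_{k+1}|^2\mid\text{past}\big]\le\big(|w_k-v_k|+|f_k|\big)^2+C\theta^2\le|w_k-v_k|^2+C(\delta+\theta^2).$$

Thus $\mathbb E|w_\nu-v_\nu|^2\le C\Lambda(\delta+\theta^2)d$. Since $|v_\nu|^2\ge ce^{-C\Lambda}d$ on the initial event, Markov's inequality bounds the probability of this reason by $\varepsilon$ when $\delta$ and $\theta$ are small.

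**Reason 3.** For $k<\nu$, the cubic step lowers $\sum_iw_i^4$ by at least $2h_k|w_k^3|^2$. Adding $f_k$ raises it by at most

$$C\big(|w_k^3||f_k|+|f_k|^4\big)\le h_k|w_k^3|^2+C .$$

Adding $z_k$ raises its expectation by at most $C$. Summing gives

$$\mathbb E\sum_iw_{\nu,i}^4+\mathbb E\sum_{k<\nu}h_k|w_k^3|^2\le C(1+\Lambda)d .\tag{11}$$

This reason therefore has probability at most $\varepsilon$ for large $Q$.

**Reason 4.** Put $T_0(su)=F(s)u$. Define a reference process by taking $w_0\sim N(0,I)$ and running (3) with $T_0$ in place of $T$. It is rotation invariant, so its direction is uniform at every time.

Modify the actual process by switching from $T$ to $T_0$ at time $\nu$. By the chain rule, its relative entropy with respect to the reference process is

$$\mathrm{KL}=\frac{a^2d}2+\frac{d^2}{2\theta^2}\,\mathbb E\sum_{k<\nu}|T(x_k)-T_0(x_k)|^2 .$$

By (9), each summand is $O(d^{-2}+d^{-3}|w_k^3|^2)$. Since $h_k\ge c/d$, (11) gives $\mathrm{KL}=O(d)$.

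If reason 4 occurs and reasons 2 and 3 do not, then $u_\nu$ is resonant and $\kappa(u_\nu)\le Q'/d$ for a fixed $Q'$. Let $\mathcal R$ be the event that some $u_k$ with $k\le N$ has both properties. By Lemma 2(a), its reference probability is at most $(N+1)e^{-(d\log d)/3}$. The data-processing inequality for relative entropy gives

$$\Pr(\mathcal R)\le\frac{\mathrm{KL}+\log2}{\log(1/\Pr_{\rm ref}(\mathcal R))}=O(1/\log d).$$

**Conclusion.** With probability at least $1-3\varepsilon$, none of the four events occurs up to and including time $N$. Then $H_N\ge c\Lambda$.

By (10), every coordinate of $\sqrt{2H_N}\,v_N$ has the same sign as the corresponding coordinate of $w_0$, and modulus at most $1+o(1)$. For large $\Lambda$, the modulus is at least $1-\varepsilon$ whenever $|w_{0,i}|\ge\varepsilon^2$. So $v_N/|v_N|$ is within $C\varepsilon$ of $\hat\sigma$, where $\sigma=\operatorname{sign}(w_0)$.

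Since reasons 1 and 2 did not occur, $|x_N-\rho\hat\sigma|\le C\varepsilon$. Finally, $|x_\sigma-\rho\hat\sigma|\le r=o(1)$ by Theorem 1. ∎
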